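# A SHORT CONVERGENCE PROOF OF A PROXIMAL ALGORITHM FOR SPLIT MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the strong convergence theorem of Zhao, Yao and Yao for consistent split monotone variational inclusions in real Hilbert spaces. As in their theorem, the single-valued operators are inverse strongly monotone, the fixed parameters lie in prescribed ranges, and the viscosity parameters tend to zero with divergent sum. The proof rests on one observation: when the viscosity parameter is small and positive, a step of the algorithm is a contraction that maps a given ball around the limit into itself. No case distinction, preliminary bound on the iterates or lemma on real sequences is needed.

**Keywords:** split monotone variational inclusion, resolvent operator, viscosity method, invariant ball, strong convergence.

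**MSC2010:** 47H10, 47J25, 49J40.

## 1. Introduction

Throughout, $G:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. For $i=1,2$, the operator $A_i:H_i\to H_i$ is single-valued and $B_i:H_i\to 2^{H_i}$ is maximal monotone. The split monotone variational inclusion problem, due to Moudafi [13], asks for a point $x\in H_1$ with

$$0\in (A_1+B_1)x\quad\text{and}\quad 0\in (A_2+B_2)Gx. \tag{1}$$

We write $\Gamma$ for its solution set.

Special cases:

(i) For $A_1=0$ and $A_2=0$, problem (1) is the split common null point problem of Byrne, Censor, Gibali and Reich [5]. Its solution set is denoted by $\Gamma_1$.

(ii) When $B_1$ and $B_2$ are normal cones to closed convex sets, (1) is the split variational inequality problem of Censor, Gibali and Reich [7]. If also $A_1=0$ and $A_2=0$, it is the split feasibility problem of Censor and Elfving [6].

Zhao, Yao and Yao [19] combined forward-backward steps for (1) with a viscosity term of the kind studied in [9, 11, 12], and proved that the resulting algorithm converges strongly. Their proof first bounds the iterates. It then treats two cases, according to whether the distance to the limit eventually decreases, and concludes with the lemmas on real sequences of Xu [17] and Maingé [10].

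There are other routes to theorems of this kind. Saejung and Yotkaew [14] absorb the two cases into one lemma on real sequences. One can also start from the convergence theorem for Halpern's iteration with an averaged operator [8, 15], and transfer it by the comparison arguments of Suzuki [16] and Aoyama and Kimura [1]. These routes shorten the text by moving the work into the quoted results. For Halpern's iteration in $\mathbb R^n$, Barros, Behling, Guigues and Santos [2, Lemma 3.1] use a scalar lemma with a direct proof in two parts: the lower limit is zero, and upward crossings of a positive level eventually stop.

In this paper we prove the theorem of [19] by studying a single step of the algorithm instead of the generated sequence. Under the hypotheses of that theorem, we show that *every ball centered at the limit point is mapped into itself by all steps with sufficiently small viscosity parameter*. An orbit restarted at the limit point therefore stays in the ball, and the true orbit approaches it because the steps are contractions. This removes the boundedness argument, the two cases and the scalar lemmas. One weak compactness argument remains.

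The idea of examining only steps that move away from the limit goes back to Maingé [10]. The crossing argument of [2] is the closest precedent we know for our invariance statement, and the comparison of two orbits is in the spirit of [16]. The operator estimates are standard (see [3, 13, 18]), and we prove them in full.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We denote weak convergence by $\rightharpoonup$ and the fixed point set of $T$ by $Fix(T)$. An operator $T:H\to H$ is called

(i) nonexpansive if it is $1$-Lipschitz, and $\rho$-contractive if it is $\rho$-Lipschitz with $\rho\in[0,1)$;

(ii) $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y$;

(iii) strongly positive with coefficient $\rho>0$ if it is bounded and linear and $\langle Tx,x\rangle\ge\rho\|x\|^2$ for all $x$. Self-adjointness is not assumed.

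We use only the following textbook facts without proof (see [3]):

- Banach's contraction principle holds, and bounded sequences in $H$ have weakly convergent subsequences.
- If $B$ is maximal monotone and $\mu>0$, then $J^B_\mu=(I+\mu B)^{-1}$ is single-valued and defined on all of $H$.
- The projection $proj_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $p=proj_Cx$ if and only if $p\in C$ and $\langle x-p,q-p\rangle\le0$ for all $q\in C$.

The next two lemmas are classical. Part (iii) of the second is Browder's demiclosedness principle [4].

**Lemma 2.1.** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone and let $\mu\in(0,2\alpha)$. Put $T=J^B_\mu(I-\mu A)$ and $R=I-T$. Then $Fix(T)=(A+B)^{-1}(0)$ and*

$$\|Tx-Ty\|^2+\Big(1-\frac{\mu}{2\alpha}\Big)\|Rx-Ry\|^2\le\|x-y\|^2,\qquad x,y\in H. \tag{2}$$

*In particular, $T$ is nonexpansive.*

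*Proof.* By definition, $w=Tx$ if and only if $x-w-\mu Ax\in\mu Bw$. Taking $w=x$ gives the first claim. Put $a=Ax-Ay$, $b=Rx-Ry$ and $d=Tx-Ty$, so that $x-y=b+d$. Monotonicity of $B$ gives $\langle b-\mu a,d\rangle\ge0$, whence

$$\langle b,d\rangle\ge\mu\langle a,x-y\rangle-\mu\langle a,b\rangle\ge\mu\big(\alpha\|a\|^2-\|a\|\|b\|\big)\ge-\frac{\mu}{4\alpha}\|b\|^2 .$$

Inserting this in $\|x-y\|^2=\|d\|^2+2\langle b,d\rangle+\|b\|^2$ yields (2). □

**Lemma 2.2.** *Let $T:H\to H$ be nonexpansive and put $R=I-T$. Then*

(i) *$\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle$ for all $x,y\in H$;*

(ii) *$Fix(T)$ is closed and convex;*

(iii) *if $u_n\rightharpoonup u$ and $Ru_n\to0$, then $Ru=0$.*

*Proof.* (i) Expand $\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2$.

(ii) By (i), a fixed point $p$ satisfies $\|Rx\|^2\le2\langle Rx,x-p\rangle$ for every $x$. Conversely, this inequality with $x=p$ gives $Rp=0$. So $Fix(T)$ is defined by a family of continuous affine inequalities in $p$.

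(iii) Take $x=u_n$ and $y=u$ in (i). The left side tends to $\|Ru\|^2$ and the right side tends to $0$. □

## 3. Main results

Let $G$, $B_1$ and $B_2$ be as in Section 1, and let $G^*$ be the adjoint of $G$. Suppose that $A_i$ is $\alpha_i$-inverse strongly monotone for $i=1,2$, that $f:H_1\to H_1$ is $\rho_1$-contractive, that $F:H_1\to H_1$ is strongly positive with coefficient $\rho_2$, and that $\Gamma\neq\emptyset$.

The algorithm of [19] reads as follows.

**Algorithm 3.1.** *Fix $\tau,\mu_1,\mu_2,\gamma>0$, a sequence $\{\alpha^k\}\subset[0,1]$ and a point $x^0\in H_1$. For $k\ge0$, set*

$$y^k=x^k+\tau G^*\big[J^{B_2}_{\mu_2}(I-\mu_2A_2)Gx^k-Gx^k\big],$$

$$x^{k+1}=J^{B_1}_{\mu_1}(I-\mu_1A_1)\big[\gamma\alpha^kf(x^k)+(I-\alpha^kF)y^k\big].$$

The following is [19, Theorem 3.1], without its additional assumption $\rho_2<1$.

**Theorem 3.1.** *Suppose that*

(C1): *$\alpha^k\to0$ and $\sum_{k=0}^\infty\alpha^k=\infty$;*

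(C2): *$\mu_1\in(0,2\alpha_1)$, $\mu_2\in(0,2\alpha_2)$, $\tau\|G\|^2<1$ and $\rho_2>\gamma\rho_1$.*

*Then exactly one point $x^*$ satisfies $x^*=proj_\Gamma(\gamma f+I-F)x^*$, and the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* For $i=1,2$ and $t\ge0$, put

$$T_i=J^{B_i}_{\mu_i}(I-\mu_iA_i),\qquad R_i=I-T_i,\qquad U=I-\tau G^*R_2G,\qquad Z_t=t\gamma f+(I-tF)U .$$

The algorithm is then $x^{k+1}=T_1Z_{\alpha^k}x^k$. By Lemmas 2.1 and 2.2, the set $\Gamma=Fix(T_1)\cap G^{-1}(Fix(T_2))$ is closed and convex. Both $T_1$ and $U$ fix its points.

**Step 1. Contraction.** Let $x,y\in H_1$ and $s=R_2Gx-R_2Gy$. By Lemma 2.2(i),

$$\begin{aligned}\|Ux-Uy\|^2&=\|x-y\|^2-2\tau\langle s,Gx-Gy\rangle+\tau^2\|G^*s\|^2\\&\le\|x-y\|^2-\tau(1-\tau\|G\|^2)\|s\|^2 .\end{aligned} \tag{3}$$

Thus $U$ is nonexpansive. Put $c=(\rho_2-\gamma\rho_1)/2>0$, and choose $t_0>0$ with $t_0\|F\|^2\le2c$ and $t_0\rho_2\le1$. For $t\in[0,t_0]$ and $h\in H_1$,

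$$\|h-tFh\|^2\le(1-2t\rho_2+t^2\|F\|^2)\|h\|^2\le\big(1-2t(\rho_2-c)\big)\|h\|^2\le\big(1-t(\rho_2-c)\big)^2\|h\|^2 .$$

So $Z_t$ has Lipschitz constant at most $t\gamma\rho_1+1-t(\rho_2-c)=1-ct$. That is,

$$\|Z_tx-Z_ty\|\le(1-ct)\|x-y\|,\qquad t\in[0,t_0]. \tag{4}$$

**Step 2. The point $x^*$.** On $\Gamma$ we have $Z_t=I+t(\gamma f-F)$. Hence, for every $t>0$, a point $p\in\Gamma$ is fixed by $proj_\Gamma Z_t$ if and only if $\langle\gamma f(p)-Fp,q-p\rangle\le0$ for all $q\in\Gamma$. This condition does not involve $t$. For $t=t_0$, (4) and Banach's principle on $\Gamma$ show that it has exactly one solution $x^*$. For $t=1$, it is the equation in the theorem. With $v=\gamma f(x^*)-Fx^*$, we obtain

$$Z_tx^*=x^*+tv\qquad\text{and}\qquad\langle v,q-x^*\rangle\le0\quad\text{for all }q\in\Gamma. \tag{5}$$

**Step 3. Invariant balls.** Fix $r>0$ and let $D=\{x\in H_1:\|x-x^*\|\le r\}$. We claim that there is $\delta\in(0,t_0]$ such that

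$$T_1Z_t(D)\subset D\qquad\text{for all }t\in[0,\delta]. \tag{6}$$

If not, there are $t_n\in[0,t_0]$ with $t_n\to0$ and $u_n\in D$ such that $z_n=Z_{t_n}u_n$ satisfies $\|T_1z_n-x^*\|>r$. Since $Uu_n\in D$, we have $z_n-Uu_n=t_n(\gamma f(u_n)-FUu_n)\to0$. Therefore

$$r<\|T_1z_n-x^*\|\le\|z_n-x^*\|\le\|Uu_n-x^*\|+o(1)\le\|u_n-x^*\|+o(1)\le r+o(1), \tag{7}$$

and all four norms in (7) tend to $r$. Now (2) for $T_1$ at the pair $(z_n,x^*)$ gives $R_1z_n\to0$, and (3) at the pair $(u_n,x^*)$ gives $R_2Gu_n\to0$. In particular,

$$z_n-u_n=(z_n-Uu_n)-\tau G^*R_2Gu_n\to0 .$$

Pass to a subsequence with $z_n\rightharpoonup p$. Then $Gu_n\rightharpoonup Gp$, and Lemma 2.2(iii), applied to $T_1$ and $T_2$, shows that $p\in\Gamma$.

On the other hand, (4) and (5) give $\|z_n-x^*-t_nv\|\le(1-ct_n)r$. Squaring and using $\|z_n-x^*\|>r$, we find

$$r^2-2t_n\langle v,z_n-x^*\rangle<\|z_n-x^*-t_nv\|^2\le(1-ct_n)r^2 .$$

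This forces $t_n>0$ and $\langle v,z_n-x^*\rangle>cr^2/2$. In the limit, $\langle v,p-x^*\rangle\ge cr^2/2>0$, contrary to (5). This proves (6).

**Step 4. Convergence.** Choose $N$ such that $\alpha^k\le\delta$ for all $k\ge N$. Restart the algorithm from $x^*$ at time $N$, that is, put $w^N=x^*$ and $w^{k+1}=T_1Z_{\alpha^k}w^k$ for $k\ge N$. By (6), every $w^k$ lies in $D$. By (4) and the nonexpansiveness of $T_1$,

$$\|x^{k+1}-w^{k+1}\|\le(1-c\alpha^k)\|x^k-w^k\|\le e^{-c\alpha^k}\|x^k-w^k\| .$$

Consequently,

$$\|x^k-x^*\|\le r+\|x^N-x^*\|\exp\Big(-c\sum_{j=N}^{k-1}\alpha^j\Big),\qquad k\ge N. \tag{8}$$

By (C1), $\limsup_{k\to\infty}\|x^k-x^*\|\le r$. Since $r>0$ was arbitrary, $x^k\to x^*$. □

**Remark 3.1.** The index $N$ in (8) does not depend on $x^0$, and $x^N$ is a Lipschitz function of $x^0$. The convergence in Theorem 3.1 is therefore uniform for $x^0$ in bounded sets. No explicit rate follows, since $\delta$ comes from a compactness argument.

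**Remark 3.2.** The proof in [19] uses the bound $\|I-tF\|\le1-t\rho_2$, including at $t=1$ to define $x^*$. This holds when $F$ is self-adjoint and $t\|F\|\le1$, but it does not follow from strong positivity alone. For example, if $Q$ is the rotation of $\mathbb R^2$ by a right angle and $F=\rho_2I+Q$, then $\|I-tF\|^2=(1-t\rho_2)^2+t^2$. Steps 1 and 2 avoid this bound, so the theorem is valid for every strongly positive $F$.

The corollaries of [19] follow at once. First take $f=0$, $F=I$, $\rho_1=0$ and $\rho_2=1$.

**Corollary 3.1.** *Suppose that* (C1) *holds, $\mu_i\in(0,2\alpha_i)$ for $i=1,2$, and $\tau\|G\|^2<1$. Then the sequence generated by Algorithm 3.1 with $f=0$ and $F=I$ converges strongly to $proj_\Gamma(0)$, the solution of* (1) *of least norm.*

Next, the zero operator is $\alpha$-inverse strongly monotone for every $\alpha>0$, so in special case (i) the upper bounds on $\mu_1$ and $\mu_2$ disappear.

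**Corollary 3.2.** *Let $A_1=0$, $A_2=0$ and $\Gamma_1\ne\emptyset$. Suppose that* (C1) *holds, $\tau\|G\|^2<1$ and $\rho_2>\gamma\rho_1$. Then, for any $\mu_1,\mu_2>0$, the sequence generated by Algorithm 3.1 converges strongly to the unique point $x^*$ with $x^*=proj_{\Gamma_1}(\gamma f+I-F)x^*$. For $f=0$ and $F=I$, this point is $proj_{\Gamma_1}(0)$.*
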